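# The Price of First-Come-First-Served Order in Failure-Adaptive Recoverable Mutual Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recoverable lock of Dhoked and Mittal incurs $O(\min\{\sqrt{F+1},\log n/\log\log n\})$ remote memory references (RMRs) per passage when $n$ processes suffer $F$ crashes. It serves requests in first-come-first-served (FCFS) order only if no failure has occurred near them. We ask whether an adaptive lock must make this concession. For deterministic locks under independent crashes, the answer depends on both the instruction set and the memory model.

With read, write, compare-and-swap (CAS) and fetch-and-store (FAS) in the cache-coherent model, no FCFS lock has a cost bounded by a function of $F$ alone. If crash-free passages take $O(1)$ RMRs, then $O(1)$ crashes force $n^{\Omega(1)}$ RMRs. With the same instructions in the distributed shared memory model, the best bound independent of $n$ is $\Theta(F+1)$. If fetch-and-increment is also available, the Dhoked–Mittal bound can be achieved together with FCFS in both models.

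The lower bounds require FCFS only among processes that never crash. The algorithms preserve the place of every request that passes its doorway without crashing. They use unbounded memory, and $F$ counts all crashes in the history.

## 1 Introduction

A recoverable mutual exclusion (RME) algorithm, or recoverable lock, must keep working when processes crash, lose their private state and restart [8]. This has a cost. An ordinary queue lock takes $O(1)$ RMRs per passage, whereas a recoverable lock built from CAS, FAS and fetch-and-increment (FAI) needs $\Omega(\Lambda)$ in the worst case [3]. Throughout, $\Lambda=\log n/\log\log n$.

Since crashes are rare, one would like to pay this cost only when they occur. Dhoked and Mittal [6] achieve $O(\min\{\sqrt{F+1},\Lambda\})$ RMRs using FAS and CAS. Their lock satisfies two relaxations of FCFS, called CI-FCFS and 1-FCFS. Both allow a request to be overtaken because *another* process crashed. The lock of Jayanti and Joshi [12] allows no such overtaking, but its bound is $O(\log n)$ even without crashes.

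It is natural to ask for both properties at once. *Can a lock adapt to failures without letting one process lose its place through the crash of another?*

**Table 1.** RMRs per passage with $F$ crashes, in the cache-coherent (CC) and distributed shared memory (DSM) models. Reads and writes are always available.

| Source | Instructions | Model | Fairness | RMR complexity |
|---|---|---|---|---|
| [12] | CAS | both | FCFS | $O(\log n)$ |
| [6] | CAS, FAS | both | CI-FCFS, 1-FCFS | $O(\min\{\sqrt{F+1},\Lambda\})$ |
| Corollary 3.5 | CAS, FAS | CC | FCFS | $O(1)$ for $F=0$ forces $n^{\Omega(1)}$ for $F=O(1)$ |
| Theorem 3.6 | CAS, FAS | both | FCFS | $\Omega(\min\{F+1,\log\log n\})$ |
| Theorem 6.3 | CAS, FAS | DSM | FCFS | $O(\min\{F+1,\Lambda\})$ |
| Theorem 7.3 | CAS, FAS, FAI | both | FCFS | $O(\min\{\sqrt{F+1},\Lambda\})$ |

### 1.1 Our Contributions

Our main result concerns deterministic FCFS locks that use read, write, CAS and FAS in the CC model. Suppose that the doorway takes at most $a$ RMRs and $d$ FAS instructions in crash-free histories. We show that at most $d$ crashes force a passage of
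$$\frac{n^{1/2^a}}{10^6a^22^a}$$
or more RMRs. For constant $a$ and $d$, the number of crashes cannot be reduced: we give a lock whose doorway has $d$ FAS instructions and which withstands $d-1$ crashes at cost $O(d)$.

For the same instructions in the DSM model, we prove that every bound independent of $n$ is at least $F+1$, and we give a lock that costs $O(F+1)$. So in neither model can the square-root bound of [6] be combined with FCFS using these instructions.

Finally, we show that one FAI counter removes the obstacle. FAS and FAI each give ordinary FCFS locks of constant cost, and the worst-case bound of [3] applies to them equally. Fairness and adaptivity together separate them.

All our algorithms use unbounded memory. They adapt to the total number of crashes, whereas [6] adapts to recent crashes and also to contention.

### 1.2 Organization of the Text

Section 2 gives the model and Section 3 the lower bounds. Section 4 reduces FCFS to a simpler object, which Sections 5–7 implement in three ways. Section 8 discusses related work and Section 9 concludes.

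## 2 System Model and Problem Formulation

### 2.1 System model

We use the model of [6, 8]. There are $n$ deterministic asynchronous processes, which access shared memory *cells*, one cell per step. Any process may crash at any time. A crash resets the private state of that process and leaves the cells intact.

A process repeatedly executes a non-critical section, Recover, Enter, a critical section (CS) and Exit. After a crash it restarts in the non-critical section. Entering the CS is a step of its own. A *passage* starts with Recover and ends with a crash or with the completion of Exit. A *request*, or super-passage, is a maximal sequence of consecutive passages of a process in which all but the last end with a crash.

A recoverable lock satisfies two properties.

- **Mutual exclusion.** At most one process is in the CS at any time.
- **Progress.** If each request suffers finitely many crashes and processes with pending requests keep taking steps, then every request completes.

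All liveness claims below are made under the assumptions of the progress property. Our algorithms also satisfy *bounded recovery*, *bounded exit* and *bounded CS reentry*. These say that, barring a crash, a process needs a bounded number of its own steps to finish Recover, to finish Exit, and to return to the CS after crashing in it.

### 2.2 Fairness

The *doorway* is an initial part of a request that the process completes within a bounded number of its own steps, unless it crashes. The bound may depend on $n$. We count the first Recover as part of the doorway, since otherwise a lock could do all its waiting there.

**Definition 2.1.** Request $q$ *precedes* request $r$ if $q$ completes its doorway, without crashing in it, before $r$ starts. A lock is *FCFS* if, whenever $q$ precedes $r$, request $r$ does not enter the CS before $q$ does. It is *0-FCFS* [8] if this holds whenever neither request suffers a crash.

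The lower bounds assume only 0-FCFS. The algorithms satisfy FCFS.

### 2.3 Performance measures

In the DSM model each cell is local to one process, and an access by any other process is an RMR. In the CC model every operation other than a read is an RMR and invalidates the cached copies of its cell. A read is an RMR unless the process has a valid cached copy. Caches are initially empty.

Call a cell *remote* to a process unless the model is DSM and the cell is local to that process. In both models, the first access by a process to a remote cell is an RMR, and so is every non-read operation on a remote cell.

The *cost* of a passage is its number of RMRs, and $F$ is the number of crashes in the history. Logarithms are to base 2.

## 3 Lower Bounds for FAS and CAS

In this section we fix a 0-FCFS lock that uses read, write, CAS and FAS. There is no restriction on the number or size of cells. Each process makes at most one request in the histories we construct.

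### 3.1 The main idea

Suppose that $g$, $p$ and $s$ apply FAS to one cell in this order, and that $g$ and $s$ then pause. Process $p$ must finish its doorway alone. It does so at the crash-free cost, because nobody has crashed yet.

Only now do we crash $s$, which destroys its knowledge of $p$. Process $p$ may have left messages for $g$, so we keep $g$ paused and hide the two together. If many disjoint groups could be hiding in this way, the recovering processes cannot check them all, and a newcomer overtakes $p$.

### 3.2 Frames

A *schedule* lists which process takes a step or crashes at each moment, and so determines a history. A frame describes a family of histories in which groups of processes can be included or omitted independently.

**Definition 3.1.** A *frame of rank $\rho$* consists of:

- pairwise disjoint sets of processes $K,T_1,\dots,T_N$, called the *kernel* and the *teams*;
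- a *leader* $\ell_i\in T_i$ for each team;
- pairwise disjoint sets $C_1,\dots,C_N$ of *private* cells, all other cells being *public*;
- a set of *tainted* kernel processes, none of which has crashed;
- a schedule involving only the kernel and the teams.

For $I\subseteq\{1,\dots,N\}$, let $H_I$ be the history obtained by omitting from the schedule the teams outside $I$. Let $c$ be the number of processes that are tainted or have crashed. We require the following.

- **(F1)** At the end of $H_I$, the value of a public cell does not depend on $I$. The value of a cell in $C_i$ depends only on whether $i\in I$.
- **(F2)** The final state of a leader, or of an untainted kernel process, is the same in all $H_I$ that include it. For $i\in I$, the final state of any member of $T_i$ depends only on $I\cap\{1,\dots,i\}$.
- **(F3)** Only kernel processes crash, each at most once, and $c\le\rho$. In every $H_I$ with $i\in I$, leader $\ell_i$ takes no step beyond its doorway, incurs at least $\rho$ RMRs and executes at least $c$ FAS instructions.
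- **(F4)** Each team has at most $2^\rho$ members. In the DSM model, $C_i$ contains all cells local to members of $T_i$.

The *initial frame* has rank 0, an empty schedule, an empty kernel and $n$ singleton teams. Its only private cells are those required by (F4).

To *erase* a team is to delete its members from the schedule and make its cells public. The result is again a frame.

We can also move the *first* team into the kernel and make its cells public, which amounts to requiring $1\in I$. By (F2), the states of its members are then independent of $I$. None of them needs to be tainted, and this keeps the number of crashes small.

### 3.3 Extending a frame

The first lemma advances the leaders without crashing anyone.

**Lemma 3.2.** Consider a frame of rank $\rho$ whose histories contain at most $\varphi$ crashes. Suppose that in histories with at most $\varphi$ crashes every doorway incurs at most $a\ge1$ RMRs. Let $D=864a$, and suppose there are $N\ge D$ teams. Then, without adding crashes, we can obtain one of the following:

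1. a frame with the same rank and kernel and at least $N/(6a)$ teams, all of whose leaders have completed their doorways;
2. a frame of rank $\rho+1$ with at least $\sqrt{N/D}$ teams, in which at most one former team has joined the kernel, and no private cell is local to a member of that team.

*Proof.* For each $i$, run $\ell_i$ alone from the end of $H_{\{i\}}$. Stop when it completes its doorway, or when its next step would change the value of a cell $x_i\notin C_i$. This run is finite because the doorway is bounded.

Let $A_i$ consist of the cells outside $C_i$ accessed in this run, together with $x_i$ if it is defined. These cells are remote by (F4), so $|A_i|\le a$. Join $i$ and $j$ by an edge if $A_i\cap C_j\neq\emptyset$. There are at most $aN$ edges, so Turán's theorem gives an independent set of size at least $N/(2a+1)$. Erase all other teams.

Each remaining run accesses only public cells and its own team's private cells, and changes only the latter. By (F1) and (F2), we can append these runs to the schedule, and each proceeds identically in every history that includes it. We again have a frame.

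If at least half of the leaders have completed their doorways, erase the other teams to obtain outcome 1. Otherwise, keep only the $P\ge N/(6a)\ge144$ teams whose leaders are about to change a public cell.

Suppose that these leaders target at least $\sqrt P$ distinct cells. Keep one team for each such cell, append its leader's step, and add $x_i$ to $C_i$. The responses do not depend on $I$, and the new value of $x_i$ depends only on whether $i\in I$. This gives outcome 2.

Otherwise, some $m\ge\sqrt P/3$ leaders are about to apply the same kind of instruction to the same public cell $x$. Keep only their teams, and renumber them $1,\dots,m$ in their existing order. Move $T_1$ into the kernel. There are three cases.

*Write.* Append the steps of $\ell_2,\dots,\ell_m$, and then that of $\ell_1$. The final value of $x$ is always the one written by $\ell_1$.

*CAS.* Each pending CAS would change $x$, so each expects the current value of $x$ and proposes a different one. Append the step of $\ell_1$, and then the others. In every history, $\ell_1$ succeeds and the others fail.

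*FAS.* Let $m'=\lfloor(m-1)/2\rfloor$. For $1\le j\le m'$, merge $T_{2j}$ and $T_{2j+1}$, along with their private cells, into a team led by $\ell_{2j+1}$. Erase the leftover team, if any. Append the steps of
$$\ell_2,\ \ell_3,\ \dots,\ \ell_{2m'+1},\ \ell_1,$$
and mark $\ell_1$ as tainted. The final value of $x$ is always the one stored by $\ell_1$. The new leader $\ell_{2j+1}$ always receives the value stored by its teammate $\ell_{2j}$. The response of $\ell_{2j}$ depends only on which earlier teams are present.

Thus (F1) and (F2) hold in each case. Every remaining leader has incurred one more RMR in its doorway. The number $c$ increases only in the last case, where it increases by one and every leader executes a FAS. Team sizes at most double. Hence (F3) and (F4) hold for rank $\rho+1$.

The cells local to $T_1$ belonged to $C_1$ and are now public. The number of teams is at least
$$m/2-1\ \ge\ \sqrt P/12\ \ge\ \sqrt{N/D}.\qquad\square$$

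The second lemma carries out the postponed crashes. It is the only place where fairness is used.

**Lemma 3.3.** Consider a frame with $N\ge1$ teams in which $k$ kernel processes have not completed their requests, and no private cell is local to any of these $k$ processes. Suppose that passages cost at most $b$ in histories with at most $c$ crashes. Then there is a frame with the same $\rho$ and $c$ such that:

1. every kernel process is untainted and has completed its request;
2. at least $N-1-2b(k+1)$ of the original teams remain, and they have taken no further steps;
3. no remaining leader has completed its doorway.

*Proof.* Erase $T_N$ and add its former leader $z$ to the kernel. Process $z$ has now taken no step, and no private cell is local to it.

Extend $H_\emptyset$ as follows. Crash every tainted process once. Then run $z$ and the $k$ unfinished processes in round-robin order until all of them complete their requests. This extension $\pi$ is finite by the progress property, and the resulting history has $c$ crashes.

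Each of these $k+1$ processes has at most two passages, and every private cell is remote to it. Hence $\pi$ accesses at most $2b(k+1)$ private cells. Erase the teams to which these cells belong. This does not change $H_\emptyset$.

All cells accessed by $\pi$ are now public. After the crashes, the states of all kernel processes are independent of $I$. Therefore $\pi$ proceeds identically after every $H_I$. Appending it and removing the taint marks gives a frame satisfying 1 and 2.

Suppose that a remaining leader $\ell_i$ has completed its doorway. In $H_{\{i\}}$ followed by $\pi$, the request of $\ell_i$ precedes that of $z$, and neither process crashes. Yet $z$ enters the CS before $\ell_i$. This contradicts 0-FCFS and proves 3. $\square$

### 3.4 The bounds

In the CC model no cell is local, so all crashes can be postponed to the end.

**Theorem 3.4.** Consider a deterministic 0-FCFS lock that uses read, write, CAS and FAS in the CC model. Let $a,b\ge1$ and $d\ge0$ be integers. Suppose that:

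- in crash-free histories, every doorway incurs at most $a$ RMRs and executes at most $d$ FAS instructions;
- in histories with at most $d$ crashes, every passage costs at most $b$.

Then
$$b\ \ge\ \frac{n^{1/2^a}}{10^6a^22^a}.$$

*Proof.* Let $D=864a$. If $n^{1/2^a}<D^2$, the claim follows from $b\ge1$.

Otherwise, start from the initial frame and apply Lemma 3.2 with $\varphi=0$ for as long as it gives outcome 2. By induction, the frame of rank $\rho$ has at least $n^{1/2^\rho}/D$ teams and at most $2^\rho-1$ kernel processes. For $\rho\le a$ there are at least $D$ teams, so the lemma applies.

By (F3), rank $a+1$ cannot be reached. So outcome 1 occurs at some rank $\rho\le a$. It gives $N\ge n^{1/2^a}/(6aD)$ teams whose leaders have all completed their doorways. Also $c\le d$ by (F3).

Apply Lemma 3.3. No team can remain, so $N\le1+2^{a+1}b\le2^{a+2}b$. Thus $n^{1/2^a}\le24aD\,2^ab\le10^6a^22^ab$. $\square$

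Every FAS is an RMR in the CC model, so we may always take $d=a$. The theorem also gives $\log n\le2^a(\log b+O(a))$. We obtain:

**Corollary 3.5.** For deterministic 0-FCFS locks that use read, write, CAS and FAS in the CC model:

1. if passages cost $O(1)$ in crash-free histories, then some passage costs $n^{\Omega(1)}$ in a history with $O(1)$ crashes;
2. if all passages cost $(\log n)^{O(1)}$, then some doorway incurs at least $(1-o(1))\log\log n$ RMRs in a crash-free history.

In the DSM model, a paused kernel process could later search its own memory for free. We prevent this by making it finish as soon as it joins the kernel.

**Theorem 3.6.** Consider a deterministic 0-FCFS lock that uses read, write, CAS and FAS in either model. If passages cost at most $b\ge1$ in histories with at most $F$ crashes, then
$$b\ \ge\ \min\{F+1,\ \log\log n-\log\log\log n-O(1)\}.$$

*Proof.* We may assume that $b$ is an integer and $b\le F$. Let $D=864b$ and $\Delta=1+2b(2^b+1)$. Suppose, for a contradiction, that $n^{1/2^b}\ge16D^2\Delta^2$.

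Start from the initial frame. Apply Lemma 3.2 with $a=b$ and $\varphi=F$, and follow each outcome 2 by Lemma 3.3. By (F3), outcome 2 cannot occur at rank $b$, so $c\le\rho\le b\le F$ throughout. At each use of Lemma 3.3, the only unfinished kernel processes are those of the team that has just joined, if any. Thus the lemma applies and removes at most $\Delta$ teams.

If $N\ge4D\Delta^2$, the two lemmas leave at least $\sqrt{N/D}-\Delta\ge\sqrt{N/(4D)}$ teams. By induction, at each rank $\rho\le b$ there are at least $n^{1/2^\rho}/(4D)\ge4D\Delta^2$ teams.

Outcome 1 must therefore occur, with more than $\Delta$ teams. A last application of Lemma 3.3 leaves a leader that has completed its doorway, which is a contradiction.

Hence $n^{1/2^b}<16D^2\Delta^2$, so $\log n=O(b2^b)$, and the claim follows. $\square$

## 4 A Transformation That Adds FCFS

### 4.1 Building blocks

The algorithms use unbounded counters and unbounded arrays of initialized cells. Each request has a unique identifier, made of its process and a sequence number.

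**Base locks.** We use two instances, $L$ and $M$, of the lock of [6, Section 5], built over the lock of [11]. It uses read, write, CAS and FAS, and satisfies the three boundedness properties of Section 2.1. In both models it costs
$$R=O(\min\{\sqrt{F+1},\Lambda\}).$$
Bounded reentry and mutual exclusion imply that a process that crashes while holding such a lock is the next to hold it.

**Checkpoints.** After each step, a process saves its program counter and local variables in its own persistent memory, committing the update with a single write. After a crash it resumes at the last checkpoint. The interrupted step may therefore be repeated, which is harmless for every read, write and CAS below.

A FAS or FAI is preceded by an extra checkpoint and is never repeated. If a crash occurs between this checkpoint and the next, the result is recorded as `lost`, whether or not the instruction was executed. Each crash causes at most one lost result. Checkpoints increase costs by a constant factor.

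**Atomic sections.** Code in angle brackets runs under $L$. The process computes and saves the list of writes to be made, performs them, records that they are done, and releases $L$. After a crash it reacquires $L$ and continues from the saved stage. Sections therefore take effect one at a time and exactly once. Each of our sections has constant size, so it terminates and costs $O(R)$ per passage.

**Events.** An event has one owner, who *fires* it with a value. Any number of processes may *await* it and obtain that value. We use the broadcast object of [6, Section 7], which is built from read, write and CAS and has these guarantees:

- Wait(1) returns only after the owner has invoked Set(1).
- Once Set(1) has completed, every Wait(1) terminates, provided interrupted waits are invoked again.
- Each invocation costs $O(1)$ RMRs in either model.

To fire an event, the owner writes the value and calls Set(1). Others call Wait(1) and then read the value. An owner that awaits an event it has already fired just reads the value.

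**Turnstiles.** The remaining building block is the one that we implement in three ways.

**Definition 4.1.** A *turnstile* has two operations, Arrive and Depart, which each request calls in this order. It satisfies:

- **(T1)** Arrive takes a bounded number of the caller's steps, unless the caller crashes.
- **(T2)** If $q$ completes Arrive without crashing in it before $r$ begins Arrive, then $r$ does not complete Depart before $q$ has begun Depart.
- **(T3)** If every request that begins Arrive eventually begins Depart, then every Depart completes.

### 4.2 The execution flow

Each request takes a timestamp and enlists in a bucket. The turnstile ensures that all its predecessors have enlisted before it becomes eligible for admission. Admitted requests acquire $M$ one at a time.

Initially `clock` is 1, `top` is 0, `busy` is false, all counts are 0 and all stacks `ready[v]` are empty. The flag `go[r]` is initially false and is local to the process of $r$. Recover is empty.

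```
Enter, for request r:
1  τ(r) ← clock
2  CAS(clock, τ(r), τ(r)+1)
3  Arrive                                    // the doorway ends here
4  ⟨ β(r) ← max(τ(r), top−1);  count[β(r)]++ ⟩          // r enlists
5  Depart
6  ⟨ push r on ready[β(r)];  Dispatch ⟩
7  wait until go[r]
8  acquire M
9  ⟨ busy ← false;  Dispatch ⟩

Exit:  release M;  reset the checkpoint

Dispatch:
   v ← least of top−1, top, top+1 with count[v] > 0
   if not busy, v exists and ready[v] is not empty:
      pop q from ready[v];  count[v]−−;  top ← max(top, v)
      busy ← true;  go[q] ← true                     // q is admitted
```

A restarted process whose checkpoint is past line 8 reacquires $M$ before resuming. We call $\tau(r)$ the *timestamp* of $r$ and $\beta(r)$ its *bucket*.

### 4.3 Correctness proof and complexity analysis

The variable `top` never decreases. Hence a request in bucket $\mathit{top}+1$ or higher has a timestamp equal to its bucket. It follows that `top` is the largest timestamp of an admitted request, or 0 if there is none. In particular, $\mathit{top}<\mathit{clock}$.

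Also, `top` increases only when buckets $\mathit{top}-1$ and $\mathit{top}$ are empty. So every enlisted, unadmitted request has bucket at least $\mathit{top}-1$, and admissions are always made from the lowest nonempty bucket.

**Lemma 4.2.** If $q$ precedes $r$, then $r$ is not admitted before $q$.

*Proof.* After $q$ executes line 2, the clock exceeds $\tau(q)$. Thus $\tau(q)<\tau(r)$.

A request $s$ with $\tau(s)>\tau(r)$ reads the clock after $r$ does, so it begins Arrive after $q$ completes Arrive. By (T2), neither $r$ nor any such $s$ is admitted before $q$ enlists.

When $q$ enlists, we therefore have $\mathit{top}\le\tau(r)$, which gives $\beta(q)\le\tau(r)-1<\beta(r)$. From then until its admission, $q$ occupies a lower bucket than $r$. $\square$

**Lemma 4.3.** Every request completes.

*Proof.* By (T1) and (T3), every request reaches line 7. By the progress of $L$ and $M$, every admitted request executes line 9 and completes. A crash in line 9 causes no deadlock, because the process then regains $M$ in a bounded number of steps.

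Suppose that $r$ is never admitted. When it enlists, $\beta(r)<\mathit{clock}$. Requests that start later get higher buckets and are never admitted either. Hence there are finitely many admissions, `top` has a final value, and `busy` is eventually false forever.

Let $q$ have the lowest bucket among the requests that are never admitted. Suppose $\beta(q)>\mathit{top}+1$. Then the clock has passed $\mathit{top}+1$, so some request has that timestamp. That request is never admitted and has bucket $\mathit{top}+1$, contradicting the choice of $q$. Thus $\mathit{top}-1\le\beta(q)\le\mathit{top}+1$.

Consider the later of line 6 of $q$ and the last execution of line 9, if there is one. Its Dispatch admits a further request, which is a contradiction. $\square$

**Theorem 4.4.** Given a turnstile, the transformation yields an FCFS recoverable lock with bounded recovery, exit and CS reentry. A passage costs $O(R)$ plus the cost of its turnstile operations.

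*Proof.* Mutual exclusion and the boundedness properties are inherited from $M$, and Lemma 4.3 gives progress.

After a request is admitted, no other is admitted until it holds $M$. It does not release $M$ before entering the CS. Requests therefore first enter the CS in order of admission, and Lemma 4.2 gives FCFS.

Outside the turnstile, a passage uses the base locks a constant number of times and incurs $O(1)$ other RMRs. $\square$

## 5 A Turnstile from a Tree of Queues

### 5.1 The main idea

In a FAS queue, each request can wait for its predecessor and then signal its successor, as in Craig's lock [4]. A crash may destroy the link to the predecessor. We arrange queues in a tree, so that a lost link can be replaced by waiting on the queues one level down. We also keep several queues at the root.

Fix a rooted tree. The root has $d\ge1$ queues and every other node has one. Order the queues by the height of their nodes, breaking ties in a fixed way. Queue $u$ is a cell `tail[u]`, initially nil. A request *enters* $u$ when it stores its identifier there. Request $r$ owns an event `E[r,u]` for each queue $u$.

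We impose a *leaf rule*: a request may use a leaf only after the previous user of that leaf has begun Settle.

```
Climb(leaf), for request r:
   tail[leaf] ← r
   for each queue u above the leaf, in order:
      pred[r,u] ← FAS(tail[u], r)
      if pred[r,u] = lost: return

Settle:
   fire E[r,leaf] with good
   for each queue u on which r attempted a FAS, in order:
      if pred[r,u] ≠ lost:     fire E[r,u] with Status(pred[r,u], u)
      else if u is at the root: fire E[r,u] with bad
      else:                    Sweep(u);  fire E[r,u] with good

Drain:
   if Status(tail[u], u) = bad for every root queue u:  Sweep(root)

Status(q,u):  if q = nil return good, else await E[q,u] and return its value
Sweep(u):     for each child v of u:  Status(tail[v], v)
```

### 5.2 Correctness proof and complexity analysis

**Lemma 5.1.** Assume the leaf rule.

1. If $q$ completes Climb without crashing in it before $r$ begins Drain, then $r$ does not complete Drain before $q$ has begun Settle.
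2. If every request that begins Climb eventually begins Settle, then every Settle and every Drain completes.

*Proof.* Events below the root are always fired with `good`. We claim that, if $r$ has entered $u$ and `E[r,u]` has been fired with `good`, then every request that entered $u$ no later than $r$ has begun Settle.

Use induction on the order of queues and, within a queue, on the order of entry. At a leaf, the claim follows from the leaf rule. If $r$ knows its predecessor, it follows from the claim for that predecessor, or is immediate if the predecessor is nil. If $r$ lost the link, then every earlier entrant of $u$ had entered a child of $u$ before $r$ began its Sweep. The claim then follows from the claim for the children.

For part 1, $q$ has entered all root queues and a child of the root. Drain obtains `good` for the last entrant of one of these queues, and the claim applies.

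For part 2, the firing of `E[r,u]` waits only for events of earlier queues and for the event of an earlier entrant of $u$. The same induction shows that all these events are eventually fired. $\square$

Suppose that the path of a request has $h$ edges and that its nodes have at most $k$ children each. Without sweeps, the three operations cost $O(h+d)$. Climb stops at its first lost result, so Settle sweeps at most once, as does Drain. The cost is therefore always $O(h+d+k)$. Drain sweeps only if each root queue has a lost result, which requires $d$ crashes.

**Theorem 5.2.** In both models there are FCFS locks that use read, write, CAS, FAS and unbounded memory, with the following costs.

1. For each $d\ge1$: the doorway executes at most $d$ FAS instructions, and passages cost $O(d)$ in histories with fewer than $d$ crashes.
2. For each $h\ge1$: passages cost $O(h)$ in crash-free histories and $O(h+n^{1/h}+\Lambda)$ in all histories.

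*Proof.* Give each process its own leaf. Let Arrive be Climb, and let Depart be Settle followed by Drain. By Lemma 5.1 this is a turnstile, so Theorem 4.4 applies.

For part 1, attach all $n$ leaves directly to a root with $d$ queues. With fewer than $d$ crashes there is no sweep, and $R=O(\sqrt d)$. For part 2, take $d=1$ and a complete $\lceil n^{1/h}\rceil$-ary tree of height $h$. $\square$

Part 1 shows that "$d$ crashes" cannot be replaced by "$d-1$ crashes" in Theorem 3.4. Part 2 shows that the exponent of $n$ there must tend to zero as $a$ grows.

For the next two sections, let $\lambda(m)$ be the least $j\ge1$ with $j^j\ge m$. Then $\lambda(m)=\Theta(\log m/\log\log m)$ as $m\to\infty$.

## 6 An Adaptive FCFS Lock for the DSM Model

### 6.1 The main idea

We use the free local search that blocks the proof of Theorem 3.4 in this model. Each *epoch* has a host, and requests register in the host's local memory. The host must eventually close registration, and it uses a FAS queue to wait for requests that are still on their way. A request can miss registration only if a crash breaks this queue. It then tries again.

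Initially `epoch` is 1, and `last` and all cells `host[e]` are nil. The cells `closed[p,e]` and `guest[p,e,1..n]` are local to process $p$ and are initially false and empty, respectively. Process $p$ owns the events `Done[p,e]`. Each attempt has a unique identifier and an event of its own.

As a fallback we use the construction of Section 5 with $d=1$, on a complete $\lambda(n)$-ary tree of height $\lambda(n)$. Each process has its own leaf.

```
Arrive, for process i:
   repeat at most λ(n) times:                        // one attempt
      pred ← FAS(last, this attempt)                 // continue even if lost
      e ← epoch;  CAS(host[e], nil, i);  p ← host[e]
      guest[p,e,i] ← waiting
      if not closed[p,e]: return                     // the attempt succeeds
   Climb(leaf of i)

Depart, where e is the epoch of the last attempt:
1  for each own attempt: set its guest cell to gone
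2  for each own attempt, in order:
      if its pred is neither nil nor lost: await the event of pred
      fire its event
3  if Climb was called: Settle
4  if host[e] = i:
      CAS(epoch, e, e+1)
      z ← last;  if z ≠ nil: await the event of z
      closed[i,e] ← true
      for j = 1..n: wait until guest[i,e,j] ≠ waiting
      if e > 1: await Done[host[e−1], e−1]
      fire Done[i,e]
5  await Done[host[e], e];  Drain
```

### 6.2 Correctness proof and complexity analysis

The epoch advances before its registration is closed or its Done event is fired. Hence successive attempts of a process have increasing epochs, and no guest cell is reused. An attempt that makes its caller the host succeeds, since only the host closes registration. So every host performs step 4 for its epoch.

**Lemma 6.1.** The algorithm is a turnstile.

*Proof.* (T1) is immediate.

For (T2), let $q$ complete Arrive without crashing before $r$ begins Arrive. If $q$ called Climb, Lemma 5.1 applies. Otherwise $q$ wrote `waiting` in some epoch $e$ before registration closed. The host fires the Done event of $e$ only after $q$ writes `gone` in Depart. Done events are fired in epoch order, and $r$ awaits that of an epoch at least $e$.

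For (T3), step 1 never waits. In step 2, an attempt with a lost result does not wait for a predecessor. Any other attempt waits only for attempts that entered the queue before it. So step 2 completes, by induction on the order of entry. Step 3 completes by Lemma 5.1, and step 4 by induction on the epoch. Step 5 then completes as well. $\square$

**Lemma 6.2.** A request has at most $F$ unsuccessful attempts.

*Proof.* We charge each unsuccessful attempt $A$ to a crash. If the result of its own FAS was lost, charge the crash responsible.

Otherwise, $A$ entered the queue before reading its epoch $e$, and so before the host advanced the epoch. The attempt $z$ read by the host is therefore $A$ or a later entrant. Since $A$ found registration closed, the event of $z$ was fired while $A$ was still running, and hence before the event of $A$.

Thus some attempt after $A$ in the queue, and no later than $z$, lost its predecessor. Its FAS was executed during $A$. Charge the crash that lost this result. Attempts of one request are disjoint in time, so no crash is charged twice. $\square$

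**Theorem 6.3.** In the DSM model there is an FCFS lock that uses read, write, CAS, FAS and unbounded memory, and whose passages cost $O(\min\{F+1,\Lambda\})$.

*Proof.* A request makes at most $\min\{F+1,\lambda(n)\}$ attempts, and each contributes $O(1)$ RMRs. The host's scan is local.

If $F<\lambda(n)$, nobody calls Climb, and Drain costs $O(1)$. Otherwise the tree operations cost $O(\lambda(n))$, which is within the bound. Apply Theorem 4.4. $\square$

## 7 Recovering the Square-Root Bound with FAI

### 7.1 The main idea

FAI hands out consecutive tickets, so a missing request leaves a visible gap. A request claims its ticket with a CAS in its doorway, and a *frontier* visits the tickets in order.

A request that may have lost a ticket receives a fresh *name*, and with it the right to cancel one unclaimed ticket. The cancelled ticket may belong to a request that is merely slow. That request finds the name in its slot and finishes its doorway by climbing the tree of Section 5 from the leaf with that name. It then inherits both the name and the right to cancel. Thus only crashes create names, and names stay small.

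The tree has $d=1$ and a spine $s_1,\dots,s_{\lambda(2n)}$, rooted at $s_1$. Attach to each $s_j$ a complete $j$-ary tree of height $j$. For $1\le\nu\le2n$, let leaf $\nu$ be the $\nu$-th leaf of the tree attached to $s_{\lambda(\nu)}$. Climb and Settle from leaf $\nu$ cost $O(\lambda(\nu))$. Drain costs $O(1)$, since the root has two children.

The counter `tickets` is initially 0, and we let FAI return the incremented value. Each `slot[t]` is initially `open` and changes at most once, to `taken` or to a name. Lock $L$ protects the following variables:

- the frontier `f`, initially 1;
- the counter `names`, initially 0;
- the cells `here[t]`, initially nil;
- a FIFO queue `Q`, initially empty.

Each call of Relay waits on a fresh flag local to its caller. To *release* a request is to set that flag.

```
Arrive:  Draw

Draw, for request r of process i:
   t ← FAI(tickets);  if t = lost: return
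   CAS(slot[t], open, taken)
   if slot[t] is a name ν:  Climb(leaf ν if ν ≤ n, else leaf n+i)

Depart:
   while t = lost:  ⟨ names++;  ν ← names ⟩;  Repay(ν);  Draw
   if slot[t] = taken:  ⟨ here[t] ← r ⟩;  Relay
   else:                Settle;  Repay(slot[t])
   Drain

Repay(ν):  ⟨ limit ← tickets;  append (r, ν, limit) to Q ⟩;  Relay
Relay:     ⟨Advance⟩;  wait until released;  ⟨Advance⟩

Advance, where (q, ν, limit) is the head of Q, if there is one:
   if Q is not empty and limit < f:                  // dismissal
      remove the head;  release q
   else if here[f] ≠ nil:
      release here[f];  f++
   else if Q is not empty:
      CAS(slot[f], open, ν)
      if slot[f] = ν:                                // cancellation
         remove the head;  release q;  f++
```

The CAS in Advance is executed while the section computes its writes. If the computation is repeated after a crash, it sees the same protected variables, and the slot can no longer change. It therefore has the same outcome.

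### 7.2 Correctness proof

Each name is created once. It passes from an entry of `Q` to at most one slot, and from there to at most one request. That request returns it to `Q` only after Settle. Hence the leaf rule holds. By Lemma 5.1, under the hypothesis of (T3), Settle and Drain complete regardless of the frontier.

We use three further observations.

- **(O1)** The limits of successive entries of `Q` never decrease.
- **(O2)** Every issued ticket $t$ whose slot never becomes `taken` gives rise to its own entry of `Q`, with limit at least $t$. Indeed, the request that drew it either lost it or found it cancelled, and calls Repay in both cases.
- **(O3)** Every section that sets `here`, appends to `Q` or releases a request is followed by a later Advance.

**Lemma 7.1.** Under the hypothesis of (T3), the frontier eventually passes every issued ticket.

*Proof.* Suppose that the frontier stays forever at an issued ticket $f^*$. Entries appended after $f^*$ is issued have limit at least $f^*$ and are never dismissed. So there are finitely many dismissals, and hence finitely many releases.

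If `slot[f*]` becomes `taken`, then `here[f*]` is eventually set. By (O3), some Advance follows both this and the last release. It releases a request, which is a contradiction. The slot is not cancelled either, since that would move the frontier. So it stays open forever.

Let $g$ be the frontier at the last dismissal, or 1 if there is none. The last dismissed entry has limit below $g$. By (O1), every entry with limit at least $g$ comes after it. Such an entry can therefore leave `Q` only by cancelling a ticket in $[g,f^*)$.

Suppose that $m$ tickets in this interval are cancelled. By (O2), these tickets and $f^*$ give rise to $m+1$ entries with limit at least $g$. At most $m$ of them leave `Q`, so one stays forever.

By (O3), some Advance follows both the insertion of this entry and the last release. It finds `Q` nonempty and `slot[f*]` open, so it releases a request. This is again a contradiction. $\square$

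**Lemma 7.2.** The algorithm is a turnstile.

*Proof.* (T1) is immediate.

For (T2), let $q$ complete Arrive without crashing before $r$ begins Arrive. If the ticket $t_q$ of $q$ was cancelled, then $q$ completed Climb, and Lemma 5.1 applies. Otherwise the frontier passes $t_q$ only after $q$ sets `here` in Depart. The final ticket of $r$ is larger than $t_q$. Whether that ticket is taken or cancelled, the frontier reaches it before $r$ completes Depart.

For (T3), Lemma 7.1 shows that every request recorded in `here` is released. Now consider an entry of `Q`. The frontier eventually exceeds its limit, and so by (O1) exceeds the limits of all entries ahead of it. From then on, while the entry is in `Q`, every Advance dismisses the head. By (O3), calls of Advance continue until the entry is removed. Finally, each iteration of the while loop is caused by a different crash of its caller, so the loop ends. $\square$

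### 7.3 Complexity analysis

**Theorem 7.3.** In both models there is an FCFS lock that uses read, write, CAS, FAS, one FAI counter and unbounded memory, and whose passages cost $O(\min\{\sqrt{F+1},\Lambda\})$.

*Proof.* A ticket can be lost only through a crash, which ends the passage. So a passage overlaps at most two iterations of the while loop and executes $O(1)$ atomic sections.

At most $F$ names are created. Thus leaf $\nu\le n$ is used only if $\nu\le F$, and leaf $n+i$ only if $F>n$. The tree operations therefore cost $O(\lambda(\min\{F+1,n\}))$. This term and $R$ are both $O(\min\{\sqrt{F+1},\Lambda\})$. Apply Theorem 4.4. $\square$

## 8 Related Work

Golab and Ramaraju [8] formulated RME and introduced the hierarchy of $k$-FCFS properties. Since the lock of [6] is 1-FCFS, our lower bounds separate the levels $k=0$ and $k=1$. Jayanti and Joshi [12] obtain FCFS with $O(\log n)$ RMRs. Their notion also protects a request that completes its doorway after a crash, which our algorithms do not promise. Jayanti, Jayanti and Joshi [10] obtain FCFS at constant cost using an instruction that updates two cells atomically. The sublogarithmic locks of [11, 13] do not provide FCFS.

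Chan and Woelfel [3] prove the $\Omega(\Lambda)$ worst-case bound, and Chan, Giakkoupis and Woelfel [1] prove a tradeoff with the word size for arbitrary single-word instructions. These bounds allow the number of crashes to grow with $n$ and do not involve fairness.

Section 3 builds on earlier techniques. Erasing processes, applying Turán's theorem and splitting into cases at a square root come from Kim and Anderson [14]. Golab [7] adds a final phase in which hidden processes are erased as they are discovered. He uses it to separate the two memory models in the direction opposite to ours.

Indexing histories by subsets and hiding a FAS between two others come from [3]. There, both neighbours crash and finish before the hidden process continues, so a bound on crash-free cost no longer constrains it. The new elements here are the postponed crashes, the teams that hide a process together with its predecessors, and the ordering condition in (F2), which limits the crashes to one per FAS round.

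Danek and Golab [5] obtain FCFS without crashes from a wait-free set, tickets and a priority queue protected by an auxiliary lock. Section 4 follows that architecture, with timestamps generated as in [9]. A turnstile resembles the detection of a grace period [15], which [6] uses for memory reclamation. Ticket slots that other processes can cancel appear in the amortized lock of Chan and Woelfel [2]. Section 7 adds inherited names, which let a request with a cancelled ticket finish its doorway quickly.

## 9 Conclusions and Future Work

The relaxation of FCFS in [6] is necessary for a deterministic lock with its instructions and its RMR bound. With FCFS, FAS and CAS, no bound in terms of $F$ alone exists in the CC model, and the best such bound in the DSM model is $\Theta(F+1)$. Adding FAI restores the square-root bound in both models.

Several questions remain. For FAS and CAS locks in the CC model with polylogarithmic worst-case cost, the crash-free cost of FCFS lies between $\Omega(\log\log n)$ and $O(\log n/\log\log n)$, and we have not closed this gap. We also do not know whether our algorithms can be made to use bounded memory, or to adapt only to recent failures as the lock of [6] does.
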